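# Agony-Bounded Partitioning at Fixed Tolerance and Fixed Optimum $c$: Finding $O(n^{c-1})$ Groups Is Easy, Finding $n^{c-1-\varepsilon}$ Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

To separate the causal processes behind a database of propagation traces, Bonchi, Gullo, Mishra and Ramazzotti partition the traces into the fewest groups whose union graphs have agony at most $\eta$. We study the case that motivates their method, in which a constant number $c\ge2$ of groups suffices. On a social graph with $n$ nodes, and for all fixed $c$, $\eta$ and $\varepsilon>0$, we prove that finding $n^{c-1-\varepsilon}$ groups is NP-hard. This holds even if the graph is sparse, the $c$ hidden groups have zero agony, and the size and connectivity constraints are vacuous. We also give a polynomial-time algorithm, for fixed $c$ and $\eta$ and weakly connected traces, that finds $O(n^{c-1})$ groups. Unless P = NP, the exponent $c-1$ is therefore optimal.

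## 1 Introduction

Influence in a social network depends on the topic: a user may lead her peers in one subject and follow them in another. A database of propagation traces thus mixes several hierarchies, which should be separated before any causal structure is learned. Bonchi et al. [4] formalize this step as *Agony-bounded Partitioning*. They prove it NP-hard and state logarithmic approximation guarantees for two algorithms, neither of which has a polynomial bound on its running time.

One would hope that the problem becomes easy when the modelling assumption is exactly right, that is, when every trace agrees with one of a few hidden hierarchies. In this paper we determine how many groups an efficient algorithm needs in that case, up to an arbitrarily small power of the number $n$ of users. With two hidden hierarchies it needs about $n$ groups in the worst case, unless P = NP. Each further hierarchy costs another factor of $n$.

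**Challenges and contributions.** Known hardness results for coloring give polynomial gaps only when the optimum is itself large, so a different reduction is needed. To obtain the right exponent, its social graph must also be much smaller than its number of traces. We build one graph of nearly linear size that checks lists of candidate answers to $N$ queries, and run $N^c$ traces over it. Each trace consults $c-1$ queries, and each correct answer bars it from one group. One of the $c$ groups therefore always remains available.

Our contributions, for fixed $c\ge2$, $\eta\ge0$ and $\varepsilon>0$, are as follows.

- It is NP-hard to distinguish instances with $c$ acyclic groups from instances that need more than $n^{c-1-\varepsilon}$ groups of agony at most $\eta$. In terms of the number $m$ of traces, the gap is $c$ versus $m^{1-1/c-\varepsilon}$ (Theorem 1).
- If the traces are weakly connected and $c$ groups suffice, then $O(n^{c-1})$ groups satisfying all the constraints of [4] can be found in polynomial time (Theorem 2).

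Section 2 discusses earlier work and Section 3 collects definitions and tools. Section 4 states the problem and proves the lower bound. Section 5 gives the algorithm, and Section 6 concludes.

## 2 Related Work

Agony was introduced by Gupte et al. [12] and is computable in polynomial time [12, 15]. The NP-hardness proof in [4] reduces from Set Cover. A related NP-complete problem, partitioning paths into groups with acyclic unions, arises in deadlock-free routing [10].

Hypergraph coloring embeds in our problem, with a trace for each vertex and a cycle for each hyperedge. The strongest earlier bounds that we know for constant optimum arise in this way. Coloring a 2-colorable hypergraph is NP-hard with $(\log n)^{\Omega(1)}$ colors [2], and quasi-NP-hard with $2^{(\log n)^{\Omega(1)}}$ colors [13]. See [3, 14] for recent progress on 3-uniform hypergraphs and on graphs, and [11] for the analogous question of learning a 2-term DNF with constantly many halfspaces. All these gaps are subpolynomial. Our result does not improve them for explicitly listed hypergraphs, since the cycles of a social graph are given implicitly.

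Chalermsook et al. [5] partition the *vertices* of a $c$-dicolorable digraph into $O(n^{1-1/c})$ acyclic sets, in the spirit of Wigderson [17]. Our algorithm shares their idea of recursing on the last vertex of a hidden acyclic order. We apply it to whole traces and extend it to positive agony.

The reduction also draws on known ideas. Dinur and Safra [9] connect low-error PCPs with monotone formulas, and Umans [16] and Zuckerman [18] amplify gaps with dispersers. The way our traces eliminate candidate answers is a form of list decoding from erasures, whose connection with dispersers is discussed in [1]. What we add is a checking formula of nearly linear size and its combination with traces that consult $c-1$ queries.

## 3 Preliminaries

**Input data.** We use the model of [4], omitting its dummy source, which plays no part in union graphs. The social graph is a digraph $G=(V,A)$ with $n=|V|$. A *trace* gives timestamps to a nonempty set of nodes. It is identified with the DAG on these nodes that consists of the arcs of $G$ leading from an earlier to a later node.

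The database $\mathbb D$ has $m$ traces, and $G(\mathcal D)$ is the union of the traces in $\mathcal D\subseteq\mathbb D$. We assume that every trace is weakly connected, as is implicit in the remark of [4] that singleton groups are feasible. Logarithms are binary.

**Hierarchical structure.** The *agony* of a digraph $H$ is
$$a(H)=\min_{r:V(H)\to\mathbb N}\ \sum_{(u,v)\in A(H)}\max\{r(u)-r(v)+1,\,0\}.$$
It is zero on acyclic graphs and does not increase on passing to a subgraph. A cycle of length $\ell$ forces agony at least $\ell$, because the rank differences along it sum to zero.

**Tools.** The lower bound uses three published results.

**Fact 1** (Low-error PCP [7]; see [8, Theorem 1.5]). There is a constant $q$ and a polynomial-time map from 3-CNF formulas $\psi$ of size $n_0$ to lists $\mathcal C$ of constraints, each on at most $q$ variables over an alphabet $\Sigma$ of size $2^{O(\log^{2/3}n_0)}$, with the following property. If $\psi$ is satisfiable, so is $\mathcal C$. Otherwise, every assignment satisfies at most a fraction $2^{-\log^{2/3}n_0}$ of $\mathcal C$.

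**Fact 2** (Dispersers [18, Theorem 1.9], with coverage parameter $2^{-\sqrt b}$). For every $\beta\in(0,1)$ there is $\mu>0$ such that, for all large $N=2^b$, there is a polynomial-time computable map $\Gamma:[N]\times[t]\to[M]$ with $t=O(\sqrt b)$ and $M\ge N^\mu$ satisfying
$$|\Gamma(X\times[t])|\ge 2^{-\sqrt b}M\qquad\text{whenever }|X|\ge N^\beta .$$

**Fact 3** (Two-source dispersers [6, Theorem 1.6]). For fixed $c$ and all large $\nu$, there are an integer $\kappa=(\log\nu)^{O(1)}$ and a polynomial-time computable map $h:\{0,1\}^\nu\times\{0,1\}^\nu\to[c]$ such that $h(X\times X')=[c]$ whenever $|X|,|X'|\ge2^\kappa$.

The disperser in [6] attains every string of $\kappa^{\Omega(1)}$ bits. We compose it with a surjection onto $[c]$.

## 4 Problem statement

**Problem 1** (Agony-bounded Partitioning [4]). Given $\mathbb D$ and integers $K\ge1$ and $\eta\ge0$, partition $\mathbb D$ into the fewest groups such that every group $\mathcal D$ has $a(G(\mathcal D))\le\eta$, has at most $K$ traces, and has a weakly connected union graph.

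We write OPT for the minimum number of groups.

**Theorem 1.** *Fix integers $c\ge2$ and $\eta\ge0$, and fix $\varepsilon\in(0,1)$. It is NP-hard to distinguish the following cases.*

- ***Yes:*** *$\mathbb D$ splits into at most $c$ groups with acyclic union graphs.*
- ***No:*** *every $\mathcal D\subseteq\mathbb D$ with $a(G(\mathcal D))\le\eta$ satisfies $|\mathcal D|<m/n^{c-1-\varepsilon}$ and $|\mathcal D|\le m^{1/c+\varepsilon}$.*

*This holds even if $K=m$, $|A|=O(n)$, all traces share a node, and every trace has at most $n^\varepsilon$ nodes.*

On these instances only the agony constraint matters. Thus $\mathrm{OPT}\le c$ in the Yes case, while $\mathrm{OPT}>n^{c-1-\varepsilon}$ and $\mathrm{OPT}\ge m^{1-1/c-\varepsilon}$ in the No case. The proof has three steps.

### 4.1 From monotone formulas to traces

A *monotone formula* is a tree of AND and OR gates whose leaves are labelled by variables or constants. An empty AND is replaced by the constant 1, and an empty OR by 0. We write $|F|$ for the number of leaves.

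Given sets $Y_1,\dots,Y_m$ of variables and $T\subseteq[m]$, let $F(T)$ be the value of $F$ when exactly the variables in $\bigcup_{e\in T}Y_e$ are true.

**Lemma 1.** *Fix $\eta$. From $F$ and $Y_1,\dots,Y_m$, with $m\ge2$, one can construct in polynomial time a social graph with $n=O(|F|+\log m)$ nodes and $O(n)$ arcs, and distinct weakly connected traces $D_1,\dots,D_m$ with a common node, such that:*

1. *For nonempty $T$, the graph $\bigcup_{e\in T}D_e$ is acyclic if $|T|=1$ or $F(T)=0$, and has agony greater than $\eta$ otherwise.*
2. *$D_e$ has $O(\log m+\ell_e)$ nodes, where $\ell_e$ counts the leaves labelled by 1 or by a member of $Y_e$.*

*Proof.* Treat the constant 1 as a variable lying in every $Y_e$, and 0 as a variable lying in none. Introduce variables $u_{j,0},u_{j,1}$ for $1\le j\le\lceil\log m\rceil$. Add $u_{j,i}$ to $Y_e$ if the $j$th bit of $e-1$ is $i$. The formula
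$$F'=F\wedge\bigvee_j(u_{j,0}\wedge u_{j,1})$$
satisfies $F'(T)=1$ exactly when $F(T)=1$ and $|T|\ge2$.

Build the standard series-parallel network of $F'$, with source $s$ and sink $s'$. A leaf becomes a two-arc path through a middle node of its own, AND becomes series composition, and OR becomes parallel composition. This network is acyclic. By induction on the formula, the paths of the true leaves connect $s$ to $s'$ exactly when $F'$ is true. Obtain $G$ by adding a *return path* of $\eta+2$ arcs from $s'$ to $s$ through new nodes, and then a root with an arc to every other node.

Let $D_e$ be the subgraph induced by the root, the return path, and the three nodes of each leaf labelled by a member of $Y_e$. Every network arc touches the middle node of its leaf, so $D_e$ contains no arc of any other leaf. The root makes $D_e$ weakly connected, and the variables $u_{j,i}$ make these graphs distinct.

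A cycle in $\bigcup_{e\in T}D_e$ must consist of the return path and an $s$–$s'$ path in the network. It therefore exists exactly when $F'(T)=1$, and it has more than $\eta$ arcs. In particular each $D_e$ is acyclic, and timestamps taken from a topological order realize it as a trace. The size bounds follow from the construction. ∎

### 4.2 Checking lists with a small formula

The next formula has a variable $y_{\tau,\sigma}$ for each *query* $\tau\in[N]$ and each *answer* $\sigma\in S$. Setting it to 1 means that answer $\sigma$ to query $\tau$ has been ruled out. The answers with $y_{\tau,\sigma}=0$ *survive*.

**Lemma 2.** *Fix $\beta\in(0,1)$ and an efficiently computable positive integer function $\kappa(b)\le(\log b)^{O(1)}$. From a sufficiently large 3-CNF formula $\psi$ of size $n_0$, one can construct in polynomial time a number $N=2^b\ge n_0$, a set $S$ with $|S|\le N^\beta$, and a monotone formula $F$ with the following properties, where $k=2^{\kappa(b)}$.*

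- *(a) Each variable and each constant labels at most $N^\beta$ leaves.*
- *(b) If $\psi$ is satisfiable, there are answers $\sigma^*_\tau$, one for each query, such that $F=0$ whenever all of them survive.*
- *(c) If $\psi$ is unsatisfiable, then $F=1$ whenever at least $N^\beta$ queries each have fewer than $k$ surviving answers.*

*Proof.* Apply Fact 1, and let $\mathrm{Sat}(C)$ be the set of satisfying assignments to the variables of $C\in\mathcal C$. Set $b=\lceil B\log n_0\rceil$ for a constant $B\ge1$ chosen below.

**Queries and answers.** Let $f=\max\{\kappa(b),\lceil q\log|\Sigma|\rceil\}$, and embed each $\mathrm{Sat}(C)$ in the field $\mathbb F_{2^f}$. Let $\mathcal H$ be the family, indexed by $u,v\in\mathbb F_{2^f}$, of maps sending $\alpha$ to the first $\kappa(b)$ bits of $u\alpha+v$. A random member takes uniform, pairwise independent values in $[k]$, and $|\mathcal H|=n_0^{o(1)}$. A *probe* is an element $(C,g)$ of $\mathcal P=\mathcal C\times\mathcal H$.

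Choose $W=n_0^{O(1)}$ so that $W\ge q|\mathcal C|^2|\Sigma|^{2q}|\mathcal H|$ for large $n_0$. Its exponent can be taken independent of $B$. Now choose $B$ so that $N^\mu\ge W$ and $N^{\beta/2}\ge W$, with $\mu$ as in Fact 2.

Identify $\mathcal P$ with the residues modulo $|\mathcal P|$. Query $\tau$ consists of the probes
$$p_i(\tau)=\Gamma(\tau,i)\bmod|\mathcal P|,\qquad i\in[t].$$
Since $M\ge|\mathcal P|$, each residue has at most $2M/|\mathcal P|$ preimages in $[M]$. Hence any $N^\beta$ queries together contain at least a fraction $\delta=2^{-\sqrt b-1}$ of all probes.

An answer gives a value to each probe of a query, so $S=[k]^t$. We have $|S|=2^{O(\kappa(b)\sqrt b)}=N^{o(1)}$.

**The formula.** For a probe $p$, a value $j\in[k]$, an assignment $\alpha\in\mathrm{Sat}(C)$, a variable $x$ of $\mathcal C$ and $v\in\Sigma$, define
$$
\begin{aligned}
P(p,j)&=\bigvee_{(\tau,i):\,p_i(\tau)=p}\ \ \bigwedge_{\sigma\in S:\,\sigma_i=j}y_{\tau,\sigma},\\
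Q(C,\alpha)&=\bigvee_{g\in\mathcal H}P\big((C,g),g(\alpha)\big),\\
R(x,v)&=\bigvee_{C\ni x}\ \ \bigwedge_{\alpha\in\mathrm{Sat}(C):\,\alpha_x=v}Q(C,\alpha),\\
F&=\bigvee_{C\in\mathcal C}\ \ \bigwedge_{\alpha\in\mathrm{Sat}(C)}\ \ \bigvee_{x\in C}R(x,\alpha_x).
\end{aligned}
$$
The first three formulas say that a value of a probe, an assignment to a constraint, or a value of a variable has been ruled out. The last says that some constraint can no longer be satisfied.

**Property (a).** Expand $F$ as a tree, treating each $P(p,j)$ as a leaf. This tree has at most $W$ leaves. Each $P(p,j)$ is either the constant 0 or a constant-free formula that uses each variable at most $t$ times. So each label occurs at most $tW\le N^\beta$ times.

**Property (b).** Let $w$ satisfy $\mathcal C$. Call $g(w|_C)$ the correct value of the probe $(C,g)$, and let $\sigma^*_\tau$ list the correct values of the probes of $\tau$. Suppose all these answers survive. Then $P(p,j)=0$ whenever $j$ is the correct value of $p$. It follows in turn that $Q(C,w|_C)=0$ for every $C$, that $R(x,w_x)=0$ for every $x$, and that $F=0$.

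**Property (c).** Call a query *short* if it has fewer than $k$ surviving answers. Suppose that at least $N^\beta$ queries are short and that $F=0$. We show that $\psi$ is satisfiable.

Call a probe *seen* if it occurs in a short query. If $p=p_i(\tau)$ with $\tau$ short, some $j\in[k]$ is the $i$th coordinate of no surviving answer to $\tau$. Thus every seen probe $p$ has a value $j$ with $P(p,j)=1$.

Call $C$ *good* if $(C,g)$ is seen for at least a fraction $\delta/2$ of the $g\in\mathcal H$. At least a fraction $\delta$ of the probes are seen, so at least a fraction $\delta/2$ of the constraints are good.

Let $Z_C=\{\alpha\in\mathrm{Sat}(C):Q(C,\alpha)=0\}$. If $(C,g)$ is seen, then $g(Z_C)\ne[k]$. On the other hand, for nonempty $Z_C$ and random $g$, the number of elements of $Z_C$ mapped to a fixed value has mean $|Z_C|/k$ and variance at most $|Z_C|/k$. Chebyshev's inequality and a union bound give
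$$\Pr_g\big[g(Z_C)\ne[k]\big]\le k^2/|Z_C|.$$
Therefore $|Z_C|\le L:=2k^2/\delta$ for every good $C$.

Let $\Lambda_x=\{v:R(x,v)=0\}$. If $x\in C$ and $v\in\Lambda_x$, then some $\alpha\in Z_C$ has $\alpha_x=v$. Hence $|\Lambda_x|\le L$ for every variable of a good constraint. Since $F=0$, every constraint has a satisfying assignment $\alpha$ with $\alpha_x\in\Lambda_x$ for all its variables. In particular these lists are nonempty.

Choose each variable independently and uniformly from its list. Each good constraint is satisfied with probability at least $L^{-q}$. So some assignment satisfies at least a fraction
$$(\delta/2)L^{-q}=2^{-O(\sqrt{\log n_0})}$$
of $\mathcal C$. For large $n_0$ this exceeds $2^{-\log^{2/3}n_0}$, and $\psi$ is satisfiable by Fact 1. ∎

### 4.3 Hiding $c$ hierarchies

*Proof of Theorem 1.* We reduce from 3-SAT, assuming that the formula $\psi$ is sufficiently large. Apply Lemma 2 with $\beta=\varepsilon/(4c)$, taking $\kappa(b)$ to be the parameter of Fact 3 for $\nu=cb$. Identify $[N]^c$ with $\{0,1\}^\nu$, and embed $S$ in $\{0,1\}^\nu$. We obtain a map
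$$h:[N]^c\times S\to[c]$$
that takes all $c$ values on every product of two sets of size at least $k$.

Let $F_1,\dots,F_c$ be copies of $F$ on disjoint variables $y^i_{\tau,\sigma}$, and put $\Phi=F_1\wedge\dots\wedge F_c$. There is one trace for each $e=(e_1,\dots,e_c)\in[N]^c$, so $m=N^c$. We say that $e$ *consults* the queries $e_1,\dots,e_{c-1}$. Its last coordinate serves only to vary $h$. Set
$$Y_e=\big\{\,y^{\,h(e,\sigma)}_{\tau,\sigma}\ :\ e\text{ consults }\tau,\ \sigma\in S\,\big\}.$$
Apply Lemma 1 to $\Phi$ and these sets, and put $K=m$. Add isolated nodes if necessary to ensure $n\ge N$.

**Size.** By Lemma 2(a), $|\Phi|=O(N^{1+2\beta})$. Hence $N\le n\le N^{1+3\beta}$ for large $N$. Since $|Y_e|\le cN^\beta$, every trace has $O(N^{2\beta})\le n^\varepsilon$ nodes.

**Satisfiable case.** For each $e$, choose $i\in[c]$ outside the set
$$\{h(e,\sigma^*_\tau): e\text{ consults }\tau\},$$
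which has at most $c-1$ elements, and put $e$ in group $T_i$. Then no $Y_e$ with $e\in T_i$ contains a variable $y^i_{\tau,\sigma^*_\tau}$. Lemma 2(b) gives $F_i(T_i)=0$, so $\Phi(T_i)=0$. By Lemma 1, every group has an acyclic union.

**Unsatisfiable case.** Let $T\subseteq[N]^c$ have $|T|>N^{1+c\beta}$. Call a query *heavy* if at least $k$ members of $T$ consult it, and let $\theta$ be the number of heavy queries. At most $kN$ members consult a query that is not heavy, and at most $\theta^{c-1}N$ consult only heavy queries. Thus
$$N^{c\beta}<k+\theta^{c-1}.$$
Since $k=N^{o(1)}$, we obtain $\theta\ge N^\beta$.

Fix $i\in[c]$ and a heavy query $\tau$. Let $X$ be the set of members of $T$ that consult $\tau$, so $|X|\ge k$. Let $X'$ be the set of answers $\sigma$ with $y^i_{\tau,\sigma}\notin\bigcup_{e\in T}Y_e$. The map $h$ omits the value $i$ on $X\times X'$, and therefore $|X'|<k$.

So in every copy $F_i$, all heavy queries have fewer than $k$ surviving answers. Lemma 2(c) gives $\Phi(T)=1$. By Lemma 1, the union of these traces has agony greater than $\eta$.

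A set of agony at most $\eta$ consequently has at most $N^{1+c\beta}=m^{1/c+\beta}\le m^{1/c+\varepsilon}$ traces. Finally,
$$\frac{m}{N^{1+c\beta}}=N^{c-1-c\beta}\ \ge\ n^{(c-1-c\beta)(1-3\beta)}\ >\ n^{c-1-4c\beta}=n^{c-1-\varepsilon}.\qquad∎$$

**Relaxing the tolerance.** Suppose we give the return path as many inner nodes as the whole graph previously had. Then $n$ at most doubles, and every cycle has more than $n/2$ arcs. The same gap thus holds when the output groups may have agony up to $n/2$, although the traces are no longer short.

**The guarantees in [4].** The first algorithm of [4] enumerates exponentially many sets. The second samples until it finds an admissible set of at least $\alpha\min\{K,m\}$ traces. For constant $\alpha$, our No instances (with $\varepsilon<1/2$) contain no such set, so the sampling never stops. By Theorem 1, no polynomial-time modification, including the cap on iterations suggested in [4], can have a logarithmic guarantee unless NP = RP. This is so even when $\mathrm{OPT}\le2$.

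## 5 Algorithms

Consider first $\eta=0$. In any nonempty set $U$ of nodes, some node $z$ comes last in the first hidden hierarchy. The traces with an arc from $z$ into $U$ must all belong to the other $c-1$ hierarchies, so they can be handled recursively. To use this for positive $\eta$, we first express bounded agony as acyclicity.

**Lifting the graph.** A *slack function* is a map $d:A\to\mathbb Z_{\ge0}$ whose values sum to at most $\eta$. There are at most $(|A|+1)^\eta$ of them. A *state* is a triple $(v,\ell,j)$ with $v\in V$ and $0\le\ell\le j\le\eta$. The number of states is $\lambda=n\binom{\eta+2}{2}$.

For $H\subseteq G$, define a digraph $H^d$ on the states. For every arc $(u,v)$ of $H$ and every state $(u,\ell,j)$ with $j'=j+d(u,v)\le\eta$, add an arc from $(u,\ell,j)$ to

- $(v,\ell+1,j')$ if $\ell+1\le j'$;
- $(v,0,0)$ otherwise. We call such an arc a *reset*.

Thus $\ell$ counts the steps, and $j$ the slack, since the last reset. The lift of a union is the union of the lifts.

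**Lemma 3.** *We have $a(H)\le\eta$ if and only if $H^d$ is acyclic for some slack function $d$.*

*Proof.* By definition, $a(H)\le\eta$ exactly when, for some slack function $d$, the inequalities $r(u)-r(v)+1\le d(u,v)$ on the arcs of $H$ have an integer solution. These are difference constraints with integer data. They are solvable exactly when every simple cycle $C$ of $H$ has $|C|\le d(C)$, where $d(C)$ is its total slack. We show that this condition fails exactly when $H^d$ has a cycle.

A cycle of $H^d$ contains a reset, since all other arcs increase $\ell$. Cut it after each reset. Each piece has more arcs than slack, and hence so does the closed walk in $H$ to which the cycle projects. This walk decomposes into simple cycles, one of which has $|C|>d(C)$.

Conversely, suppose $|C|>d(C)$, and follow $C$ from a state $(v,0,0)$ with $v\in C$. During one lap the accumulated slack is at most $d(C)\le\eta$, so the walk is not blocked. Because $|C|>d(C)$, it resets within that lap. Repeating the argument gives an infinite walk in $H^d$, and hence a cycle. ∎

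**A peeling algorithm.** Algorithm 1 either fails or returns a partition. Empty groups have agony zero and are discarded at the end.

> **Algorithm 1.** Peel$(\mathcal T,j)$
>
> 1. If $j=1$, return $\{\mathcal T\}$ if $a(G(\mathcal T))\le\eta$, and fail otherwise.
> 2. For each slack function $d$:
>    - Set $\mathcal R\leftarrow\mathcal T$ and $\mathbf D\leftarrow\emptyset$, and let $U$ be the set of all states.
>    - For the current $\mathcal R$ and $U$, write $\mathcal R_z=\{D\in\mathcal R: D^d\text{ has an arc from }z\text{ into }U\}$.
>    - While Peel$(\mathcal R_z,j-1)$ succeeds for some $z\in U$: add its groups to $\mathbf D$, remove $\mathcal R_z$ from $\mathcal R$, and remove $z$ from $U$.
>    - If $U=\emptyset$, return $\mathbf D\cup\{\mathcal R\}$.
> 3. Fail.

**Theorem 2.** *Fix $c\ge2$ and $\eta\ge0$. Given an instance of Problem 1 with weakly connected traces and $\mathrm{OPT}\le c$, one can compute in polynomial time a feasible partition with at most*
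$$\lambda+\lambda^2+\dots+\lambda^{c-1}+n+c=O(n^{c-1})$$
*groups.*

*Proof.* We prove two claims by induction on $j$. Both are immediate for $j=1$.

First, a successful call returns at most $1+\lambda+\dots+\lambda^{j-1}$ groups, each of agony at most $\eta$. The output consists of the results of $\lambda$ recursive calls and the final set $\mathcal R$, which gives the count. Every arc of $G(\mathcal R)^d$ leads from a state to one that was removed from $U$ earlier. This graph is therefore acyclic, and $a(G(\mathcal R))\le\eta$ by Lemma 3.

Second, the call succeeds if $\mathcal T$ is a union of $j$ possibly empty sets $\mathcal T_1,\dots,\mathcal T_j$ of agony at most $\eta$. By Lemma 3, some $d$ makes $G(\mathcal T_1)^d$ acyclic. Consider the iteration for this $d$. Whatever choices have been made so far, a nonempty $U$ contains a state $z$ from which $G(\mathcal T_1)^d$ has no arc into $U$. Then $\mathcal R_z$ is disjoint from $\mathcal T_1$, so it is the union of the $j-1$ sets $\mathcal R_z\cap\mathcal T_i$ with $i\ge2$. Each has agony at most $\eta$, and the recursive call succeeds by induction. The loop thus continues until $U$ is empty.

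Now run Peel$(\mathbb D,c)$. Every group other than the top-level remainder $\mathcal R$ lies within some $\mathcal R_z$, so all its traces contain the node of the state $z$. Split $\mathcal R$ into at most $n$ groups by assigning each trace to one of its nodes. Every group now has a common node, so each of its nonempty subsets has a weakly connected union of agony at most $\eta$.

Finally, cut each group into as few pieces of size at most $K$ as possible. This adds at most $m/K\le\mathrm{OPT}\le c$ groups. ∎

**Time complexity.** A call makes at most $(|A|+1)^\eta\lambda^2$ recursive calls, and the recursion has depth $c-1$. All other work is polynomial, so the running time is polynomial for fixed $c$ and $\eta$.

**Unbounded tolerance.** If $\eta$ is part of the input, one can peel arcs in place of states. While $a(G(\mathcal R))>\eta$, some arc of $G(\mathcal R)$ is absent from $G(\mathcal T_1)$, so the recursive call on the traces containing that arc succeeds. Take any arc of $G(\mathcal R)$ whose call succeeds, and remove its traces. This happens at most $|A|$ times. With the same final steps, we obtain $O(|A|^{c-1}+n)$ groups in polynomial time for fixed $c$. Since Theorem 1 has $|A|=O(n)$, the exponent $c-1$ is again optimal, now in terms of $n+|A|$.

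## 6 Conclusions

For fixed tolerance and a fixed number $c\ge2$ of hidden hierarchies, polynomial time suffices to find $O(n^{c-1})$ groups, and no smaller exponent is possible unless P = NP. Worst-case guarantees of a few groups therefore need assumptions about the traces beyond their consistency with a few hierarchies.

Three questions remain open here. We do not know whether the exponent $1-1/c$ in the number of traces is optimal. Our lower bound does not cover traces that are directed paths. Finally, for unbounded tolerance on dense graphs, the exponent in $n$ is only shown to lie between $c-1$ and $2(c-1)$.
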